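# Pseudo values that asymptotically follow a linear model for ultra high-dimensional life-time data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pseudo value method replaces censored survival times by artificial responses and passes them to a selector built for linear regression. Its known guarantee is that one greedy selector keeps all relevant variables. We construct pseudo values with a guarantee for every procedure. Together with a derived design, they converge in total variation to a linear model with the original coefficients and independent errors of a prescribed law. The result covers regular general transformation models and the accelerated failure time (AFT) model with an unknown smooth error law. Censoring may depend on the covariates. We need bounded covariates and linear predictors, regular follow-up, and a pilot estimate with error $o(n^{-1/4})$.

For the Cox, proportional odds, probit and AFT models, with $p\ge n^3$ well-conditioned covariates and $s$-sparse coefficients of bounded $\ell_1$ norm, we find the exact limit of this conversion. With logistic errors of a fixed, sufficiently large scale, it is possible if and only if $s\log p=o(\sqrt n)$. In the first three models it is impossible, even for $s=1$, if the original design is kept. Under a sparse eigenvalue condition we also obtain exact variable selection at signal strength of order $\sqrt{\log p/n}$.

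*Key words and phrases:* Accelerated failure time model, comparison of experiments, covariate-dependent censoring, transformation models, variable selection.

## 1 Introduction

Studies of time-to-event outcomes often record far more covariates than subjects. For an uncensored linear regression there are many tools for selection and inference in this situation. For a censored survival time $T$ with covariates $\mathbf Z\in\mathbb R^p$, these tools have been rebuilt one model at a time.

Among transformation models, the Cox model is the best understood. Bradic et al. (2011) proved oracle properties for concave penalties, and Huang et al. (2013) gave oracle inequalities for the LASSO. Lin et al. (2023) proved selection consistency for a greedy algorithm. Nishiyama (2026) obtained support recovery and oracle normality at fixed sparsity.

For the AFT model, one can penalize a rank criterion (Xu et al. 2010) or use synthetic responses (Buckley & James 1979, Leurgans 1987). Synthetic responses are designed to have the correct conditional mean. Their errors are in general neither identically distributed nor independent of the covariates.

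Sit et al. (2019) proposed a common treatment, the pseudo value method (PVM). They apply the orthogonal greedy algorithm (OGA) and the high-dimensional information criterion (HDIC) of Ing & Lai (2011) to penalized estimates of the linear predictors. Assuming an accurate penalized estimate, they show that no relevant variable is lost when the nonzero coefficients are of larger order than $(\log p/n)^{1/4}$. They note that over-selection is not excluded. Their wider aim is to make all linear regression techniques available for survival data, but their theorems do not establish this.

That aim is a problem in the comparison of experiments. Nussbaum (1996) and Grama & Nussbaum (2002) obtained Gaussian approximations for smooth nonparametric models by localizing around a pilot estimate. Brennan et al. (2018) and Lou et al. (2024, 2025) change the law of data one observation at a time, starting from a known family. Life-time data bring an unknown baseline and a censoring law that depends on $\mathbf Z$. The latter cannot be estimated when $p\gg n$.

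We strengthen the screening guarantee of Sit et al. (2019), for newly constructed pseudo values, to an approximation of their whole distribution (Theorem 1). In contrast to the survival results above, this applies to every subsequent procedure. It yields exact selection at the smaller signal order $(\log p/n)^{1/2}$ (Theorem 2). We then find the sparsity at which such an approximation ceases to exist (Theorem 3), and show that censoring forces a change of design (Theorem 4).

Section 2 gives the construction and the theorems, and Section 3 discusses their limits. The proofs are in the Supplementary Materials.

## 2 Methodology and Algorithm

We observe $n$ independent copies of $(\tilde T,\Delta,\mathbf Z)$, where $\tilde T=T\wedge C$, $\Delta=I(T\le C)$ and $C\perp T\mid\mathbf Z$. Let $N(t)=\Delta I(\tilde T\le t)$, $\theta=\mathbf Z^\top\beta$ and $\rho=(\log p/n)^{1/2}$. Vector norms are written $|\cdot|_q$, and $L_q$ norms of random variables are written $\|\cdot\|_q$. A follow-up time $\tau$ is fixed.

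Put $m=\lfloor n/6\rfloor$. Split the data into three groups $I_0,I_1,I_2$ of size $m$, and $m$ further triples. Write $\mathbb P_j$ for the average over $I_j$. Write $P$ for expectation over a new subject, with all estimates held fixed.

**Stage 1:** Compute a pilot $\tilde\beta$ from $I_0$, for example a penalized estimate. Let $\tilde\theta=\mathbf Z^\top\tilde\beta$ and $b=\beta-\tilde\beta$. From each triple, form a vector $X\in\mathbb R^p$ and a scalar $V$ as in Section 2.1 or 2.2. The conditional mean of $V$ will be $X^\top b$ up to second-order terms.

**Stage 2:** Let $f$ be the standard logistic or normal density, let $\psi=-f'/f$, and fix a scale $\sigma$. Write $[x]$ for $x$ clipped to $[-1,1]$. For each triple draw $\xi\sim f$ and put
$$
\hat Y=X^\top\tilde\beta\pm\sigma\xi\quad\text{with probabilities}\quad\tfrac12\{1\pm[V\psi(\xi)/\sigma]\}.
$$
This is the sign change used to generate skew-symmetric laws (Azzalini 1985). The $\hat Y$'s are our pseudo values.

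**Stage 3:** Stack the rows into $(\mathbf X,\hat{\mathbf Y})$ and apply any procedure for the linear model.

### 2.1 General Transformation Models

As in Sit et al. (2019), the conditional survival function is $\Phi\{S_0(t),\theta\}$, with $\Phi$ known and $S_0$ unknown and continuous. With $A=-\log S_0$ and $G(a,\theta)=-\log\Phi(e^{-a},\theta)$, this reads
$$
\Pr(T>t\mid\mathbf Z)=\exp[-G\{A(t),\theta\}].\tag{2.1}
$$
Here $A(0)=0$, $G(0,\theta)=0$ and $G(\infty,\theta)=\infty$. Subscripts $a$ and $\theta$ denote derivatives. Let $g=G_a$ and $\ell=\log g$.

The linear model $H(T)=\theta+\epsilon$ has $G=\Lambda_\epsilon\{\Lambda_\epsilon^{-1}(a)-\theta\}$, where $\Lambda_\epsilon$ is the cumulative hazard of $\epsilon$. Extreme value, logistic and normal errors give the Cox, proportional odds and probit models.

**Step 1:** Following Chen et al. (2002), let $\check A$ be the nondecreasing step function that solves
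$$
\mathbb P_1N(t)=\mathbb P_1G\{\check A(t\wedge\tilde T),\tilde\theta\},\qquad t\le\tau.\tag{2.2}
$$
Put $\tilde A=\check A\vee n^{-2/3}$. For a small constant $a_0>0$, let $t_0=\inf\{t:\tilde A(t)\ge a_0\}$.

**Step 2:** For bounded functions $x$ on $[0,\tau]$, define
$$
\mathcal Lx(t)=\mathbb P_2\big(g\{\tilde A(t\wedge\tilde T),\tilde\theta\}\,x(t\wedge\tilde T)\big),\qquad
\Gamma(t)=\mathbb P_2\big(G_\theta\{\tilde A(t\wedge\tilde T),\tilde\theta\}\,\mathbf Z\big).
$$
The operator $\mathcal L$ is triangular and is inverted by forward substitution. Put $D=\mathcal L^{-1}\Gamma$. For the third subject of a triple, put
$$
R(t)=N(t)-G\{\tilde A(t\wedge\tilde T),\tilde\theta\},\qquad U=\mathcal L^{-1}R.
$$

**Step 3:** For the first two subjects, let $t=\tilde T_1\wedge\tilde T_2$. Suppose that $t\in[t_0,\tau]$ and that $t$ is a failure time. Let $J=1$ if subject 1 failed at $t$, and $J=-1$ otherwise. A superscript $(i)$ means evaluation at $(\tilde A(t),\tilde\theta_i)$.

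Retain the pair with probability $g^{(i)}/(g^{(1)}+g^{(2)})$, where $i$ is the subject who did not fail at $t$. For a retained pair put $\kappa=\ell_a^{(1)}-\ell_a^{(2)}$ and
$$
X=\ell_\theta^{(1)}\mathbf Z_1-\ell_\theta^{(2)}\mathbf Z_2-\kappa D(t),\qquad V=2J-\kappa U(t).\tag{2.3}
$$
In all other cases, including those where a quantity is undefined, put $X=0$ and $V=0$.

Conditioning on the first failure removes the censoring law, as in Cox (1975). The retention rule is the local case-control sampling of Fithian & Hastie (2014). The term $\kappa U$ cancels the first-order effect of estimating $A$, in the manner of orthogonal scores (Chernozhukov et al. 2018). In the Cox model, (2.3) is simply $X=\mathbf Z_2-\mathbf Z_1$ and $V=2J$.

### 2.2 The Accelerated Failure Time (AFT) Model

Now let
$$
\log T=\theta+\epsilon,\tag{2.4}
$$
where $\epsilon$ is independent of $\mathbf Z$ and has unknown hazard $\lambda$. Fix a compact interval $\mathcal W$.

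Compute the Nelson–Aalen increments of the residuals $\log\tilde T-\tilde\theta$ in $I_1$, and smooth them with bandwidth $n^{-1/10}$ to obtain $\hat\lambda$. The kernel is $C^2$, is supported on $[-1,1]$, integrates to one, and has vanishing first and second moments.

Let $e$ be the smaller residual of the first two subjects of a triple. If $e\in\mathcal W$ and $e$ is uncensored, let $J=1$ or $-1$ according as it belongs to subject 1 or 2, and put
$$
X=(\hat\lambda'/\hat\lambda)(e)\,(\mathbf Z_2-\mathbf Z_1),\qquad V=2J.
$$
Otherwise, or if $\hat\lambda(e)=0$, put $X=0$ and $V=0$.

### 2.3 Asymptotic Properties

Fix constants $B,K\ge1$ and $c_\omega>0$. Condition (C4) concerns only model (2.1), and (C5) only model (2.4).

**(C1)** $n\le p\le e^n$, and almost surely $|\mathbf Z|_\infty\le1$ and $|\theta|\le B$.

**(C2)** The pilot, regarded as fixed, satisfies $|\tilde\theta|\le B$ almost surely and $\|\mathbf Z^\top b\|_6\le\delta$, where $\delta\ge n^{-2/7}$.

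**(C3)** $\Pr(C\ge\tau\mid\mathbf Z)\ge1/K$, and on $[0,\tau)$ the conditional law of $C$ has a density bounded by $K$.

**(C4)** $1/K\le A(\tau)\le K$, and $\ell$ is $C^2$ on $(0,\infty)\times\mathbb R$. For every $\gamma>0$, the functions $g$, $1/g$, $a\ell_a$, $\ell_\theta$ and $\ell_{\theta\theta}$ are $O(a^{-\gamma})$ as $a\downarrow0$, locally uniformly in $\theta$.

**(C5)** $\max\mathcal W+B+1<\log\tau$, and $\lambda,\Lambda_\epsilon\le K$ on $(-\infty,\log\tau+B]$. Within distance $2B+1$ of $\mathcal W$, the function $\varphi=\log\lambda$ and its first four derivatives are bounded by $K$. Also $\int_{\mathcal W}\varphi'^2\ge1/K$.

**(C6)** $\mathrm{Var}(\omega\mathbf Z^\top v)\ge c_\omega\|\mathbf Z^\top v\|_2^2$ for all $v$. Here $\omega=(G_\theta/g)\{A(\tau),\tilde\theta\}$ in (2.1), and $\omega=1$ in (2.4).

**Remark 1.** Condition (C2) replaces the $\ell_1$ pilot condition of Sit et al. (2019); note that $\|\mathbf Z^\top b\|_6\le|b|_1$. The algorithm does not use $\delta$. Condition (C3) imposes no smoothness or sparsity on the dependence of censoring on $\mathbf Z$. In linear transformation and AFT models $\omega$ is constant, so (C6) holds for centred covariates.

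**Remark 2.** In the Cox and proportional odds models, $\ell$ is smooth up to $a=0$. In the probit model, $\ell=\varphi(x-\theta)-\varphi(x)$, where $\varphi$ is the normal log-hazard and $x=\Lambda_\epsilon^{-1}(a)$. As $a\downarrow0$, both $\varphi''$ and $a\,dx/da$ are bounded, and $|x|=O(|\log a|^{1/2})$. Thus all three models meet the requirements on $G$ in (C4).

Let $\mathsf P$ be the law of $(\mathbf X,\hat{\mathbf Y})$ given $I_0,I_1,I_2$. Let $\mathsf Q$ be the corresponding law of
$$
(\mathbf X,\ \mathbf X\beta+\sigma\boldsymbol\xi),\tag{2.5}
$$
where the entries of $\boldsymbol\xi$ are i.i.d. from $f$ and independent of $\mathbf X$. Constants may depend on $B,K,c_\omega,\tau,G,a_0,\mathcal W$ and the kernel.

**Theorem 1.** *Assume (C1)–(C6), and let $a_0$ be sufficiently small. There are positive constants $\delta_0,\sigma_0,M$ with the following property. Suppose $\delta\le\delta_0$. Suppose also that $\sigma\ge\sigma_0$ for logistic $f$, or $\sigma\ge\sigma_0\sqrt{\log n}$ for normal $f$. Then, with probability at least $1-M/n$ over $I_1,I_2$:*

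*(a) $\chi^2(\mathsf P\|\mathsf Q)\le e^\eta-1$ with $\eta=M(n\delta^4/\sigma^2+1/n)$. In the Cox model one may take $\eta=M(n\delta^4/\sigma^4+n\delta^6/\sigma^2+1/n)$. Hence, for every event $E$,*
$$
|\mathsf P(E)-\mathsf Q(E)|\le\{\mathsf Q(E)(e^\eta-1)\}^{1/2}.\tag{2.6}
$$

*(b) The rows of $\mathbf X$ are conditionally i.i.d., $|X|_\infty\le M$, and for all $v\in\mathbb R^p$,*
$$
M^{-1}\|\mathbf Z^\top v\|_2-M\rho|v|_1\le\|X^\top v\|_2\le M\|\mathbf Z^\top v\|_2+M\rho|v|_1.
$$

Thus, if $\delta=o(n^{-1/4})$, every procedure has the same selection probabilities, size, coverage and false discovery rate as in the exact linear model (2.5), up to $o(1)$.

Inequality (2.6) also transfers small error probabilities when $\eta$ diverges, and we use it in this way for selection. Let $\mathcal N=\{j:\beta_j\ne0\}$, $s=\#\mathcal N\ge1$ and $\beta_{\min}=\min_{j\in\mathcal N}|\beta_j|$. Let $L(\mathcal J)$ be the mean squared residual of $\hat{\mathbf Y}$ on the columns in $\mathcal J$, and put
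$$
\mathrm{HDIC}(\mathcal J)=L(\mathcal J)+w_n\rho^2\,\#\mathcal J.
$$
An OGA step adds the normalized column with the largest absolute inner product with the residual. Run $K_n$ steps to obtain $\hat{\mathcal J}_1,\dots,\hat{\mathcal J}_{K_n}$, and take the set with the smallest HDIC. Then, following the forward–backward idea of Zhang (2011), make single OGA steps or single deletions that lower HDIC by at least $w_n\rho^2/2$, until none is available. Call the result $\hat{\mathcal N}$.

**Theorem 2.** *Let $f$ be logistic and let $\sigma\ge\sigma_0$ be fixed. Assume that the conditions of Theorem 1 hold, with probability tending to one, for some $\delta$ with $\delta^2\le K\rho$. Suppose $K_n\rho\to0$, $s\log(1/\rho)=o(K_n)$, and $\|\mathbf Z^\top v\|_2\ge|v|_2/K$ for all $2K_n$-sparse $v$. There is a constant $M$, which may also depend on $\sigma$, such that:*

*(a) if $\beta_{\min}\ge M\rho\{s\log(1/\rho)\}^{1/2}$, then $\Pr(\mathcal N\subseteq\hat{\mathcal J}_{K_n})\to1$;*

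*(b) if $w_n\ge M$ and $\beta_{\min}\ge M\sqrt{w_n}\,\rho$, then $\Pr(\hat{\mathcal N}=\mathcal N)\to1$.*

**Remark 3.** The conditions of Sit et al. (2019) force $\beta_{\min}\gg\rho^{1/2}$ and $s=o(\rho^{-1/2})$, and their conclusion is an inclusion. Theorem 2(b) gives equality, allows $\beta_{\min}\asymp\rho$, and allows $s$ up to $\rho^{-1}$ apart from logarithms. It does not need their bounds on $|\beta|_1$ and on the $\ell_1$ norms of regressions between covariates. It does need the explicit conditions (C3)–(C6), and it concerns the pseudo values defined here.

We next remove the pilot assumption. Fix one of the Cox, proportional odds, probit and AFT models, and take $K$ sufficiently large. Let $\mathcal P(s)$ consist of the laws that satisfy (C1) and (C3)–(C5) and have the following properties:

- $E\mathbf Z=0$, $|\beta|_0\le s$ and $|\beta|_1\le B$;
- $|v|_2/K\le\|\mathbf Z^\top v\|_2\le\|\mathbf Z^\top v\|_6\le K|v|_2$ for all $2s$-sparse $v$.

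A *linearization* of $\mathcal P(s)$ is a sequence of randomized maps from the sample to a pair $(\mathbf X,\hat{\mathbf Y})$ with a nonrandom number of rows, at most $n$, such that uniformly over $\mathcal P(s)$:

- the total variation distance between the laws of $(\mathbf X,\hat{\mathbf Y})$ and (2.5) tends to zero;
- for a constant $c>0$, with probability tending to one, $|\mathbf Xv|_2^2\ge cn|v|_2^2$ for all $s$-sparse $v$.

The second requirement excludes uninformative designs.

**Theorem 3.** *Let $n^3\le p\le e^n$.*

*(a) In each of the four models, for logistic $f$ and fixed $\sigma\ge\sigma_0$, a linearization exists if and only if $s\log p=o(\sqrt n)$.*

*(b) In the Cox model, suppose $s^2\log p=o(n)$ and $s\log p=O(n^{3/4})$. For logistic or normal $f$, and any $\sigma=\sigma_n$ allowed in Theorem 1, a linearization exists if and only if $s\log p=o(\sigma_n^2\sqrt n)$.*

**Theorem 4.** *Consider the Cox, proportional odds or probit model with $n^3\le p\le e^n$. Let $f$ be logistic or normal, and let $1\le\sigma_n^2=o(\log p)$. No linearization of $\mathcal P(1)$ has $\mathbf X=(\mathbf Z_1,\dots,\mathbf Z_n)^\top$.*

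## 3 Discussion

Under the stated conditions, linear regression methods can be applied to censored data without a separate survival analysis for each method. Theorem 4 explains why our pseudo values belong to pairs. When censoring depends on the covariates, no construction with one pseudo value per subject and the original design achieves the same approximation at a fixed noise level.

The construction loses a constant factor of information with logistic errors and a factor of order $\log n$ with normal errors. We claim no efficiency and report no numerical study. Given the pilot, the algorithm needs only scalar root finding, smoothing and linear algebra. The particular pilot used to prove Theorem 3 is not claimed to be computable in polynomial time.

The lower bounds concern a prescribed error law. Whether an unknown error law permits greater sparsity remains open.

## Supplementary Materials

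We write $\lesssim$ for inequality up to a constant. The positive constants $c$ and $M$ may change from line to line.

### S1 Proof of Theorem 1

Put $\nu=(\log n/n)^{1/2}$. Each concentration bound in this section fails with probability $O(1/n)$, and we work on the event that all of them hold. Since $n^{-2/7}\le\delta\le\delta_0$, we may take $n$ large.

**Lemma 1.** *Let $X$ be measurable for a $\sigma$-field $\mathcal G$, and write $E(V\mid\mathcal G)=u+r$ with $u=X^\top b$. Suppose $|V|,|u|\le L$. If $\sigma\ge L$ for logistic $f$, or $\sigma^2\ge8L^2\log n$ for normal $f$, then the $\chi^2$ divergence for one row is $\lesssim Eu^4/\sigma^4+Er^2/\sigma^2+n^{-2}$.*

*Proof.* Since $f$ is even and $\psi$ is odd, the density of $(\hat Y-X^\top\tilde\beta)/\sigma$ given $V$ and $\mathcal G$ is $f(y)\{1+[V\psi(y)/\sigma]\}$. Given $\mathcal G$ alone, it is therefore
$$
f(y)-\sigma^{-1}(u+r)f'(y)+f(y)k(y).
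$$
Here $k=0$ in the logistic case, and $|k(y)|\le|y|I(|y|>\sigma/L)$ in the normal case.

The target density is $f(y-a)$ with $a=u/\sigma\in[-1,1]$, and
$$
f(y-a)=f(y)-af'(y)+a^2\int_0^1(1-t)f''(y-ta)\,dt.
$$
For both densities, $\int\{f'(y)^2+f''(y-a')^2\}/f(y-a)\,dy$ is bounded over $|a|,|a'|\le1$. In the normal case,
$$
\int f(y)^2k(y)^2/f(y-a)\,dy\lesssim e^{-\sigma^2/(4L^2)}\le n^{-2}.
$$
This bounds the conditional divergence. Now average over $\mathcal G$, and note that passing from $\mathcal G$ to $X$ cannot increase the divergence. ∎

The quantity $1+\chi^2$ multiplies over independent rows, and (2.6) follows by Cauchy–Schwarz. For part (a) it thus suffices to show that $V$ and $u$ are bounded and that
$$
Eu^4+Er^2\lesssim\delta^4,\qquad\text{with }Er^2\lesssim\delta^6\text{ in the Cox model.}\tag{S.1}
$$

#### S1.1 The baseline in the transformation model

The exponent $\gamma>0$ may change between occurrences and can be taken arbitrarily small. By (C4), on bounded ranges of $(a,\theta)$,
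$$
a^\gamma\lesssim g,\qquad g+a|g_a|+|g_\theta|\lesssim a^{-\gamma},\qquad a^{1+\gamma}\lesssim G,\qquad G+|G_\theta|+|G_{\theta\theta}|\lesssim a^{1-\gamma}.\tag{S.2}
$$
By (C3), $\Pr(\tilde T\ge\tau\mid\mathbf Z)\gtrsim1$. On $[0,\tau)$, the conditional law of $\tilde T$ is bounded by a constant multiple of the finite measure $\mu(dt)=dt+A^{-1/2}dA$. The martingale property gives $PN(t)=PG\{A(t\wedge\tilde T),\theta\}$.

Apply the Vapnik–Chervonenkis inequality to rectangles in $(\tilde T,\tilde\theta)$ and integrate by parts. For $j=1,2$, all intervals $\mathcal I$ and all $\phi\in C^1[-B,B]$, this gives
$$
|(\mathbb P_j-P)\phi(\tilde\theta)I(\tilde T\in\mathcal I)|\lesssim\nu\,(\sup|\phi|+\sup|\phi'|).\tag{S.3}
$$
Bernstein's inequality on a quantile grid, with monotonicity, gives
$$
|(\mathbb P_1-P)N(t)|\lesssim\nu\{PN(t)\}^{1/2}+\nu^2\quad\text{for all }t\le\tau.\tag{S.4}
$$

**Lemma 2.** *Let $a_n=n^{-2/3}$, $A_*=A\vee a_n$ and $h=A_*-\tilde A$. On $[0,\tau]$,*
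$$
A_*^{1+\gamma}\lesssim\tilde A\lesssim A_*^{1-\gamma},\qquad|h|\lesssim\delta A_*^{3/4}.
$$

*Proof.* First let $A(t)\ge a_n$. By (S.2) and (S.4), $A(t)^{1+\gamma}\lesssim\mathbb P_1N(t)\lesssim A(t)^{1-\gamma}$. By (2.2) and (S.3),
$$
c\min_{|y|\le B}G\{\check A(t),y\}\le\mathbb P_1N(t)\le\max_{|y|\le B}G\{\check A(t),y\}.
$$
The minimum tends to infinity with $\check A(t)$, so $\check A$ is bounded. Then (S.2) gives $A(t)^{1+\gamma}\lesssim\check A(t)\lesssim A(t)^{1-\gamma}$.

Put $x(u)=G\{\check A(u),\tilde\theta\}-G\{A(u),\tilde\theta\}$. Equation (2.2) gives
$$
\begin{aligned}
Px(u\wedge\tilde T)={}&(P-\mathbb P_1)\int_0^{\check A(u)}g(a,\tilde\theta)I\{\check A(\tilde T\wedge\tau)>a\}\,da+(\mathbb P_1-P)N(u)\\
&+P\big(G\{A(u\wedge\tilde T),\theta\}-G\{A(u\wedge\tilde T),\tilde\theta\}\big).
\end{aligned}
$$
The indicator restricts $\tilde T$ to an interval, so (S.3) applies. For $u\le t$ we obtain
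$$
|Px(u\wedge\tilde T)|\lesssim\nu A(t)^{1/2-\gamma}+\delta A(t)^{1-\gamma}\lesssim\delta A(t)^{4/5}.
$$
The last step uses $\nu\le\delta a_n^{3/10+\gamma}$, which holds because $2/7+1/5<1/2$.

The sign of $x(u)$ does not depend on $\mathbf Z$. Splitting according to whether $\tilde T\ge u$ therefore gives
$$
P|x(u)|\lesssim\delta A(t)^{4/5}+\int_0^uP|x(y)|\,\mu(dy).
$$
By Gronwall's inequality, $P|x(t)|\lesssim\delta A(t)^{4/5}$. Also $P|x(t)|\gtrsim A(t)^\gamma|\check A(t)-A(t)|$. This proves the claims when $A(t)\ge a_n$.

For earlier $t$, use $a_n\le\tilde A(t)\le\tilde A(t')$, where $A(t')=a_n$. ∎

**Lemma 3.** *For all $t\le\tau$ and all bounded $y$,*
$$
|\mathcal L^{-1}y(t)|\lesssim\tilde A(t)^{-\gamma}\sup_{u\le t}|y(u)|,\tag{S.5}
$$
$$
|PR(t)-\mathcal Lh(t)-\Gamma(t)^\top b|\lesssim\delta^2,\qquad|\Gamma(t)^\top b|\lesssim\delta,\tag{S.6}
$$
$$
\big|\Gamma(t)-P\big(G_\theta\{\tilde A(t\wedge\tilde T),\tilde\theta\}\mathbf Z\big)\big|_\infty\lesssim\rho.\tag{S.7}
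$$

*Proof.* Condition on $I_1$. Let $\bar g(t)=Pg\{\tilde A(t),\tilde\theta\}$ and $q(t)=\mathbb P_2I(\tilde T\ge t)g\{\tilde A(t),\tilde\theta\}$. Since $\tilde A\ge a_n$, (S.2) and (S.3) give $q\gtrsim\bar g\gtrsim\tilde A^\gamma$. If $\mathcal Lx=y$, then
$$
q(t)|x(t)|\le|y(t)|+\sum_{i\in I_2:\,\tilde T_i<t}\alpha_i\,q(\tilde T_i)|x(\tilde T_i)|,\qquad
\alpha_i=\frac{g\{\tilde A(\tilde T_i),\tilde\theta_i\}}{m\,q(\tilde T_i)}.
$$
The variable $I(\tilde T<\tau)g\{\tilde A(\tilde T),\tilde\theta\}/\bar g(\tilde T)$ is $\lesssim n^\gamma$, and its mean is $\lesssim\mu[0,\tau)$. By Hoeffding's inequality, $\sum_{\tilde T_i<\tau}\alpha_i\lesssim1$. The discrete Gronwall inequality now gives (S.5).

Next let
$$
\zeta_t=G\{A_*(t\wedge\tilde T),\theta\}-G\{\tilde A(t\wedge\tilde T),\tilde\theta\}.
$$
Then $|PR(t)-P\zeta_t|\lesssim a_n^{1-\gamma}\lesssim\delta^2$. By Lemma 2, $|\zeta_t|\lesssim\delta+|\mathbf Z^\top b|$.

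Choose $O(n^2)$ times whose values under $A_*+\tilde A$ form an $n^{-2}$-net of its range. Both $G$ and $G_\theta$ are $Mn^\gamma$-Lipschitz in $a\ge a_n$. Bernstein's inequality on the net therefore gives
$$
\sup_t|(\mathbb P_2-P)\zeta_t|\lesssim\delta\nu+\nu^2\lesssim\delta^2.
$$
Hoeffding's inequality on the same net gives (S.7).

Chebyshev's inequality gives $\mathbb P_2(\mathbf Z^\top b)^2\lesssim\delta^2$, and hence the second bound in (S.6). Finally, expand $\zeta_t$ about $(\tilde A,\tilde\theta)$. The linear terms average to $\mathcal Lh(t)+\Gamma(t)^\top b$. By (S.2) and Lemma 2, the remainder is at most a constant times
$$
A_*^{-1-\gamma}h^2+A_*^{-\gamma}|h|\,|\mathbf Z^\top b|+(\mathbf Z^\top b)^2\lesssim\delta^2+(\mathbf Z^\top b)^2,
$$
with the functions evaluated at $t\wedge\tilde T$. This proves (S.6). ∎

#### S1.2 Part (a) for the transformation model

Take $a_0<1/(2K)$. For small $\delta_0$, Lemma 2 and continuity of $A$ show that $t_0<\tau$ and $A(t_0),\tilde A(t_0)\in[a_0/2,2a_0]$. So on $[t_0,\tau]$ we have $A_*=A$, and all arguments of $\ell$ lie in a fixed compact set. On this interval, Lemma 3 gives
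$$
|U|+|D|_\infty\lesssim1,\qquad|D^\top b|\lesssim\delta,\qquad PU=h+D^\top b+O(\delta^2).\tag{S.8}
$$

Let $\mathcal G$ be generated by $\mathbf Z_1,\mathbf Z_2,C_1,C_2,T_1\wedge T_2$ and the retention indicator. Then $X$ is $\mathcal G$-measurable, and the third subject is independent of $\mathcal G$.

Given the first five variables, the odds that subject 1 fails first are $g\{A(t),\theta_1\}/g\{A(t),\theta_2\}$. For a retained pair, it follows that $E(2J\mid\mathcal G)=2\tanh(o/2)=o+O(|o|^3)$, where
$$
o=\big(\ell\{A(t),\theta_1\}-\ell^{(1)}\big)-\big(\ell\{A(t),\theta_2\}-\ell^{(2)}\big).
$$
Put $z=\delta+|\mathbf Z_1^\top b|+|\mathbf Z_2^\top b|$, which is bounded. Taylor's formula gives
$$
o=\kappa h(t)+(\ell_\theta^{(1)}\mathbf Z_1-\ell_\theta^{(2)}\mathbf Z_2)^\top b+O(z^2).
$$
Subtract $\kappa PU(t)$ and use (S.8). The term $\kappa h(t)$ cancels, so $|u|\lesssim z$ and $|r|\lesssim z^2$.

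In the Cox model, $\kappa=0$ and $o=u$, so $|r|\lesssim z^3$. For a pair that is not retained, $u=r=0$. This proves (S.1), and (S.8) shows that $V$ and $|X|_\infty$ are bounded.

#### S1.3 Part (b) for the transformation model

Fix $v$. Put $W=\mathbf Z^\top v$, $w=\|W\|_2$, $d=-D^\top v$ and $e_v=\delta w+\rho|v|_1$. By (S.5) and (S.7),
$$
|d(t)|\le M_0\{\tilde A(t)^{1-\gamma}w+\tilde A(t)^{-\gamma}\rho|v|_1\},\tag{S.9}
$$
where $M_0$ does not depend on $a_0$. Define
$$
\tilde S(t,\mathbf Z)=\ell_a\{\tilde A(t),\tilde\theta\}d(t)+\ell_\theta\{\tilde A(t),\tilde\theta\}W.
$$
For a retained pair, $X^\top v=\tilde S(t,\mathbf Z_1)-\tilde S(t,\mathbf Z_2)$. This gives the upper bound. Given $\mathbf Z_1,\mathbf Z_2$, the time of a retained pair has subdensity at least $c$ with respect to $dA$ on $[t_0,\tau]$. Hence
$$
\|X^\top v\|_2^2\gtrsim\int_{t_0}^\tau\mathrm{Var}\,\tilde S(t,\mathbf Z)\,dA(t).\tag{S.10}
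$$

We compare $d$ with a population version. In the rest of this subsection, derivatives of $G$ and $\ell$ are evaluated at $(A(t),\tilde\theta)$. Let $d_0$ solve the linear integral equation
$$
d_0(t)=d(t_0)-\int_{t_0}^t\bar S\,dA,\qquad S=\ell_ad_0+\ell_\theta W,\qquad
\bar S(t)=\frac{PI(\tilde T\ge t)gS}{PI(\tilde T\ge t)g}.
$$
Its coefficients are bounded, so $|d_0|+|\bar S|\lesssim w+\rho|v|_1$. The function $F=gd_0+G_\theta W$ satisfies $dF=g(S-\bar S)\,dA$. By the definition of $\bar S$,
$$
PI(\tilde T>t_0)\{F(t\wedge\tilde T)-F(t_0)\}=0.\tag{S.11}
$$

Let $\tilde F$ be $F$ with $\tilde A$ in place of $A$ in $g$ and $G_\theta$. Let $x=d-d_0$ on $[t_0,\tau]$ and $x=0$ earlier. Subtracting the identity $\mathcal Ld+\Gamma^\top v=0$ at $t_0$ from the same identity at $t\ge t_0$ gives
$$
\mathcal Lx(t)=-\mathbb P_2I(\tilde T>t_0)\{\tilde F(t\wedge\tilde T)-\tilde F(t_0)\}.
$$
This average differs from the left side of (S.11) by $O(e_v)$, as follows.

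- In the $G_\theta W$ part, replace $\mathbb P_2$ by $P$ using (S.7), and then $\tilde A$ by $A$ using Lemma 2.
- In the $gd_0$ part, first replace $\tilde A$ by $A$. The increment then equals $\int_{t_0}^tI(\tilde T\ge u)(g_ad_0-g\bar S)\,dA(u)$, and (S.3) applies to the integrand.

By (S.5), $\sup|d-d_0|\lesssim e_v$. Hence $\|\tilde S-S\|_2\lesssim e_v$ at each $t$.

The weights defining $\bar S$ are bounded, so $\|S-\bar S\|_2^2\lesssim\mathrm{Var}\,S$. With (S.10), this gives
$$
\|F(\tau)-F(t_0)\|_2\lesssim\|X^\top v\|_2+e_v.
$$
By (C6), $\|F(\tau)\|_2\ge c_0w$. By (S.2) and (S.9), $\|F(t_0)\|_2\le M_1a_0^{1/2}w+M\rho|v|_1$. Neither $c_0$ nor $M_1$ depends on $a_0$. Choose $a_0$ so that $M_1a_0^{1/2}\le c_0/2$, and then choose $\delta_0$ small. The lower bound follows.

#### S1.4 The AFT model

Work within distance one of $\mathcal W$. By (C3) and (C5), the function $y(e\mid\mathbf Z)=\Pr(\log\tilde T-\tilde\theta\ge e\mid\mathbf Z)$ is uniformly Lipschitz and bounded below. The Nelson–Aalen estimator targets the hazard
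$$
\bar\lambda(e)=\frac{P\{y(e\mid\mathbf Z)\lambda(e-\mathbf Z^\top b)\}}{Py(e\mid\mathbf Z)}.
$$
Both the supremum and the Lipschitz constant of $\bar\lambda-\lambda$ are $O(\delta)$.

The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts show that the Nelson–Aalen increments differ uniformly from those of $\int\bar\lambda$ by $O(\nu)$. Integrating by parts against the kernel then gives
$$
\sup_{\mathcal W}\big(|\hat\lambda-\lambda|+|\hat\lambda'-\lambda'|\big)\lesssim\nu n^{1/5}+n^{-3/10}+\delta\lesssim\delta.
$$
Thus $\hat\lambda'/\hat\lambda=\varphi'+O(\delta)$ on $\mathcal W$.

Define $\mathcal G$ as before, now on the residual scale and without the retention indicator. When $e\in\mathcal W$ is uncensored, the log-odds of $J=1$ are
$$
\varphi(e-\mathbf Z_1^\top b)-\varphi(e-\mathbf Z_2^\top b)=X^\top b+O(z^2).
$$
This proves (S.1), and the required boundedness is clear.

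Given the covariates, an uncensored $e$ has subdensity bounded above and below on $\mathcal W$. So (C5) gives $\|X^\top v\|_2^2\asymp\mathrm{Var}(\mathbf Z^\top v)$, and (C6) gives part (b). ∎

### S2 Proof of Theorem 2

In this section $\langle x,y\rangle=x^\top y/m$ and $\|x\|^2=\langle x,x\rangle$. Let $\varepsilon=\hat{\mathbf Y}-\mathbf X\beta$. Let $\hat\beta_{\mathcal J}$ and $r_{\mathcal J}$ be the least squares coefficients and residual for $\mathcal J$, and put $\mu(\mathcal J)=\max_j|\langle\mathbf X_j,r_{\mathcal J}\rangle|$. Let $E$ be the event that
$$
\|\mathbf Xv\|^2\ge c|v|_2^2\ \text{ for all }2K_n\text{-sparse }v,\qquad
\max_j|\langle\mathbf X_j,\varepsilon\rangle|+\mu(\mathcal N)+|\hat\beta_{\mathcal N}-\beta|_\infty\le M\rho.
$$

For any fixed $k$, we can choose $M$ so that $\mathsf Q(E^c)\le p^{-k}$ for large $n$. Indeed, Hoeffding's inequality bounds the entrywise error of the Gram matrix by $M\rho$. With Theorem 1(b) and $K_n\rho\to0$, this gives the first property.

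Given such an $\mathbf X$, the remaining quantities are maxima of at most $p$ forms $|a^\top\varepsilon|$. Each has $|a|_2\lesssim m^{-1/2}$ and $|a|_\infty\lesssim\sqrt s/m$. To see this, note that the regression coefficients of $\mathbf X_j$ on the columns in $\mathcal N$, and the columns of their inverse Gram matrix, have bounded Euclidean norms. Bernstein's inequality then gives the bound $M(\rho+\sqrt s\rho^2)\lesssim\rho$.

Since $\eta\lesssim\log p$, (2.6) gives $\mathsf P(E^c)\to0$. We now work on $E$.

For $\#\mathcal J\le K_n$ and $v=\beta-\hat\beta_{\mathcal J}$, we have
$$
L(\mathcal J)-\|\varepsilon\|^2=2\langle r_{\mathcal J},\mathbf Xv\rangle-\|\mathbf Xv\|^2\le2\mu(\mathcal J)\sqrt s\,|v|_2-c|v|_2^2\lesssim s\mu(\mathcal J)^2,\tag{S.12}
$$
$$
L(\mathcal J)-\|\varepsilon\|^2=\|\mathbf Xv\|^2+2\langle\varepsilon,\mathbf Xv\rangle\ge c|v|_2^2-M\rho^2(\#\mathcal J+s).\tag{S.13}
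$$
An OGA step lowers $L$ by at least $c\mu(\mathcal J)^2$. By (S.12), it multiplies the positive part of $L-\|\varepsilon\|^2$ by at most $1-c/s$. The initial value is $\lesssim s$, because $|\beta|_2\le KB$. Therefore
$$
L(\hat{\mathcal J}_{k^*})\le\|\varepsilon\|^2+\rho^2\quad\text{for some }k^*\asymp s\log(1/\rho).
$$
At this step, (S.13) gives $|v|_2^2\lesssim k^*\rho^2$. This proves (a).

For (b), every set visited in the final phase has HDIC at most $\mathrm{HDIC}(\hat{\mathcal J}_{k^*})$. For large $w_n$, (S.13) and induction show that each such set has size $O(k^*)<K_n$, and that there are $O(k^*)$ moves.

Let $\mathcal J=\hat{\mathcal N}$. Since no OGA step is accepted, $\mu(\mathcal J)\lesssim\sqrt{w_n}\rho$. Deleting $j$ raises $L$ by at most $\hat\beta_{\mathcal J,j}^2\|\mathbf X_j\|^2$. Since no deletion is accepted, $|\hat\beta_{\mathcal J,j}|\gtrsim\sqrt{w_n}\rho$ for all $j\in\mathcal J$. Also $|\hat\beta_{\mathcal N,j}|\ge\beta_{\min}/2$ for $j\in\mathcal N$. With $v=\hat\beta_{\mathcal J}-\hat\beta_{\mathcal N}$,
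$$
\begin{aligned}
c|v|_2^2\le\langle r_{\mathcal N}-r_{\mathcal J},\mathbf Xv\rangle
&\le\mu(\mathcal N)|v_{\mathcal J\setminus\mathcal N}|_1+\mu(\mathcal J)|v_{\mathcal N\setminus\mathcal J}|_1\\
&\lesssim\big(w_n^{-1/2}+\sqrt{w_n}\rho/\beta_{\min}\big)|v|_2^2.
\end{aligned}
$$
If the constant in the theorem is large, this forces $v=0$. Hence $\mathcal J=\mathcal N$. ∎

### S3 Proof of Theorem 3

We first construct a pilot from pairwise tests, in the spirit of Birgé (2006).

**Lemma 4.** *Suppose $r_n^2=s\log p/n+n^{-2/3}\to0$. There is an estimate with $|\tilde\beta|_1\le B$ and $\|\mathbf Z^\top b\|_6=O_P(r_n)$, uniformly over $\mathcal P(s)$.*

*Proof.* Let $\mathcal H$ be the class of conditional cumulative hazards $\Lambda(t,z)$, $t\le\tau$, that arise in $\mathcal P(s)$. They are continuous and uniformly bounded. With $t^*=\tilde T\wedge\tau$, define the antisymmetric statistic
$$
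\mathcal T(\Lambda,\Lambda')=\mathbb P_0\int_0^{t^*}(\Lambda'-\Lambda)\,d\{N-(\Lambda+\Lambda')/2\}.
$$
Choose $\tilde\Lambda\in\mathcal H$ to minimize $\sup_{\Lambda'}\mathcal T(\Lambda,\Lambda')$ within $1/n$, and let $\tilde\beta$ be its coefficient vector. Integration by parts shows that $\mathcal T$ is Lipschitz in the supremum norm, so a countable dense subclass gives a measurable choice.

Let $\Lambda_0$ be the true function. For $x=\Lambda'-\Lambda_0$, put $\|x\|^2=Px(t^*,\mathbf Z)^2$. Then $\mathcal T(\Lambda_0,\Lambda')=\mathbb P_0\phi_x$, where
$$
\phi_x=\int_0^{t^*}x\,d(N-\Lambda_0)-\tfrac12x(t^*,\mathbf Z)^2,\qquad P\phi_x=-\tfrac12\|x\|^2.
$$
For any bounded $y$, we have $P\int_0^{t^*}y^2d\Lambda_0=P\int_0^{t^*}y^2dN\le\|y\|^2$. By Cauchy–Schwarz, $\|\phi_x\|_2\lesssim\|x\|$, and a bracket of size $u$ for $x$ gives one of size $O(u)$ for $\phi_x$.

Uniformly bounded monotone functions have $L_2$ bracketing entropy $O(1/u)$ under any probability law (van der Vaart & Wellner 1996, Theorem 2.7.5). Take an $\ell_1$-net of the coefficient vectors. In (2.1), bracket $\sqrt A$ and use that $G$ is Lipschitz in $(\sqrt a,\theta)$. In (2.4), bracket the Lipschitz function $\Lambda_\epsilon$ at each net point. The bracketing entropy of $\{\phi_x\}$ is then $\lesssim s\log(Mp/u)+1/u$.

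For a uniformly bounded class of $L_2$ radius $O(r)$ with bracketing integral $\mathcal E(r)$, Lemma 3.4.2 of the same book bounds the expected supremum of $|\mathbb P_0-P|$ by a constant times $m^{-1/2}\mathcal E(r)\{1+\mathcal E(r)/(r^2\sqrt m)\}$. Here $\mathcal E(r)\lesssim\sqrt m\,rr_n$ for $r\ge r_n$, so
$$
E\sup_{\|x\|\le r}|(\mathbb P_0-P)\phi_x|\lesssim rr_n.
$$
Markov's inequality on dyadic shells gives $\Xi:=\sup_x(\mathbb P_0\phi_x+\|x\|^2/4)=O_P(r_n^2)$. For $\tilde x=\tilde\Lambda-\Lambda_0$, antisymmetry and the choice of $\tilde\Lambda$ give
$$
\|\tilde x\|^2/4-\Xi\le\mathcal T(\tilde\Lambda,\Lambda_0)\le\Xi+1/n.
$$
Thus $\|\tilde x\|=O_P(r_n)$.

In the three transformation models, $\Lambda_\epsilon'$ is bounded below on compact sets, so $\|\tilde x\|^2\gtrsim P\tilde x(\tau,\mathbf Z)^2\gtrsim\mathrm{Var}(\mathbf Z^\top b)$. In the AFT model, with $\tilde\Lambda_\epsilon$ the fitted cumulative error hazard,
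$$
\|\tilde x\|^2\gtrsim\int_{\mathcal W}P\{\tilde\Lambda_\epsilon(e)-\Lambda_\epsilon(e-\mathbf Z^\top b)\}^2de\gtrsim\mathrm{Var}(\mathbf Z^\top b).
$$
Since $b$ is $2s$-sparse, the moment conditions of $\mathcal P(s)$ finish the proof. ∎

**Sufficiency.** Apply Theorem 1 with this pilot and $\delta=M_n(r_n\vee n^{-2/7})$, where $M_n\to\infty$ slowly. In case (a), $n\delta^4\to0$. In case (b), $\sqrt n\delta^2/\sigma^2\to0$, and
$$
n\delta^6/\sigma^2=(\sqrt n\delta^2/\sigma^2)(\sqrt n\delta^4)\to0,
$$
because $\sqrt n\delta^4=O(M_n^4)$. So $\eta\to0$, and averaging over $I_0,I_1,I_2$ gives the total variation requirement. In both cases $s\rho\to0$. The design requirement then follows from Theorem 1(b) and Hoeffding's inequality, as in S2.

**Necessity.** We adapt the unknown-variance detection argument of Ingster et al. (2010), with the baseline playing the role of the variance. Suppose a linearization exists although $s\log p\gtrsim\sigma^2\sqrt n$ along a subsequence. Put
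$$
k=s\wedge\lfloor\sqrt n\rfloor,\qquad a^2=c_1\sigma^2/(k\sqrt n),
$$
with $c_1$ small. In both cases $na^2\lesssim c_1\log p$ and $ka\le1$.

Let $\mathbf Z$ have independent uniform signs as coordinates, and let $C=\tau$. Let $\log T=\mathbf Z^\top\beta+\epsilon$, using the model's error law, or the extreme value law in the AFT case. Under the alternative, $\beta$ equals $a$ on a uniformly chosen set of size $k$ and vanishes elsewhere.

The marginal law of $T$ does not depend on that set. Under the null, let $T$ have this marginal law and be independent of $\mathbf Z$. The null belongs to $\mathcal P(s)$, with $\beta=0$ and a different baseline. In the AFT case, its error hazard at $x$ is at most $e^{x+1}$. Its log-hazard converges to $x$ in $C^4$ on compact sets, because $ka^2\to0$. So (C5) holds.

Let $q_x$ be the density of $(\tilde T,\Delta)$ given $\theta=x$, and let $\bar q$ be the null density. For each of the three error laws, the explicit left tail gives
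$$
\int\frac{\sup_{|x|\le1}(\partial_xq_x)^2}{\inf_{|x|\le1}q_x}<\infty.\tag{S.14}
$$
Hence $\mathcal K(x,y)=\int q_xq_y/\bar q$ has a bounded mixed derivative on $[-1,1]^2$.

Take two alternatives whose supports share $j$ indices. Write their linear predictors as $U+W$ and $U+W'$, where $U$ is the sum over the shared indices. Let $U'$ be an independent copy of $U$. Then $E\mathcal K(U+W,U'+W')=1$. Taking a mixed second difference gives
$$
E\mathcal K(U+W,U+W')-1\lesssim E(U-U')^2=2ja^2.
$$
A given set of $i$ indices lies in a random support with probability at most $(k/p)^i$. So, for small $c_1$, the second moment of the mixture likelihood ratio is at most
$$
Ee^{Mna^2j}\le(1+kp^{-1}e^{Mna^2})^k\le\exp(np^{-1/2})\to1.
$$
The null and the mixture therefore cannot be distinguished asymptotically.

Now pad $\hat{\mathbf Y}/\sigma$ to length $n$ with independent draws from $f$, and call the result $y$. Put $S=(|y|_2^2-nE\xi^2)/\sqrt n$. Under the null, $\Pr(S>0)\to1/2$.

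Under an alternative, we may replace $y$ by $\mu+\boldsymbol\xi$. Here $\mu$ is independent of $\boldsymbol\xi$, and $|\mu|_2^2\ge cnka^2/\sigma^2=cc_1\sqrt n$ with probability tending to one. By Chebyshev's inequality, $|\mu|_2^2+2\mu^\top\boldsymbol\xi\ge|\mu|_2^2/2$ with probability tending to one. The central limit theorem then gives $\liminf\Pr(S>0)>1/2$, a contradiction. ∎

### S4 Proof of Theorem 4

Let $\mathbf Z$ again consist of independent signs. Let $A$ vanish on $[0,\tau/2]$ and then increase linearly, with $A(\tau)=1$. Let $\beta$ have one nonzero entry $a$, in a uniformly chosen position $j$, where $a^2=c_1\log p/n$ and $c_1$ is small.

Draw a function $h:\{\pm1\}^p\to\{\pm1\}$ uniformly. Given $h$ and $\mathbf Z$, let $C=\tau$ with probability $\{2+h(\mathbf Z)\}/4$, and let $C$ be uniform on $[0,\tau/2]$ otherwise. Every pair $(j,h)$ gives a law in $\mathcal P(1)$.

The $\mathbf Z_i$ are distinct with probability tending to one. At vanishing cost in total variation, we may therefore treat $h_i=h(\mathbf Z_i)$ as independent signs, independent of the covariates. Put $R_i=1$ if $C_i=\tau$ and $R_i=-1$ otherwise. The $R_i$ are observed. Given the data, $j$ and $\hat{\mathbf Y}$, the $h_i$ are independent with means $R_i/2$.

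Suppose a linearization keeps the design. Comparison with (2.5) gives $|\hat{\mathbf Y}|_2=O_P(\sigma\sqrt n)$ and
$$
\sum_iZ_{ij}\hat Y_i=an+O_P(\sigma\sqrt n),\qquad\sum_ih_iZ_{ij}\hat Y_i=O_P(\sigma\sqrt n).
$$
By conditional independence, $\sum_i(h_i-R_i/2)Z_{ij}\hat Y_i=O_P(\sigma\sqrt n)$ as well. Hence
$$
\sum_{i:R_i=-1}Z_{ij}\hat Y_i=an/2+O_P(\sigma\sqrt n).\tag{S.15}
$$

We show that the left side cannot be this large. Let $L_l$ be the likelihood ratio for position $l$ against $\beta=0$, with the $h_i$ integrated out, and let $\bar L=p^{-1}\sum_lL_l$. The posterior probabilities of the positions are $\pi_l=L_l/(p\bar L)$. By (S.14) on the transformed time scale, $E_0L_l^2\le e^{Mna^2}$. Under the mixture, $1/\bar L=O_P(1)$ and
$$
E\Big(\bar L\sum_l\pi_l^2\Big)=E_0L_1^2/p\le p^{-3/4}
$$
for small $c_1$. Thus $\sum_l\pi_l^2=O_P(p^{-3/4})$.

The $\pi_l$ involve only subjects with $R_i=1$. Given all the $R_i$ and the data of those subjects, the vectors $z_l=(Z_{il})_{i:R_i=-1}$ consist of independent signs. So the squared Frobenius distance from $\sum_l\pi_lz_lz_l^\top$ to the identity has conditional mean at most $n^2\sum_l\pi_l^2=o_P(1)$.

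Consequently, given the data and $\hat{\mathbf Y}$, the left side of (S.15) has second moment at most $\{1+o_P(1)\}|\hat{\mathbf Y}|_2^2$. It follows that $an=O(\sigma\sqrt n)$, that is, $\log p=O(\sigma^2)$. This contradicts the hypothesis. ∎
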